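\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Qm}{\mathsf{Q}}

\title{Distributed Sensing with Finite Batteries in a Non-Coherent Multiple-Access Channel:\\ Distortion Exponents and the Combining Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single Gaussian or uniform vector of dimension $K$ is observed in noise by $M$ sensors. They report it over a Gaussian multiple-access channel with unknown i.i.d.\ phases, perfect feedback and unlimited bandwidth. \"Unsal and Knopp asked whether the non-coherent combining loss of their protocol for this model is unavoidable. We answer the question for sensors that have a battery, meaning a hard energy limit, in addition to a mean energy budget. Let the total battery $B$, in units of the noise level, grow with $\ln M=o(B)$. We determine the optimal distortion exponent for every $K$ when the individual batteries tend to infinity or to zero, and for $K\ge2$ when they are fixed. For a scalar source whose accuracy is limited by the batteries, the exponent is $B/2$ with large batteries and about $0.149B$ with small ones, against $2B/3$ with coherent reception. With sufficiently accurate observations, the scalar cut-set exponent is attained if and only if the batteries hold at least $4$ times the mean energy in the first case, and about $13.4$ times in the second. For a scalar source and fixed batteries we obtain bounds, which show that the combining loss is strictly positive.
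\end{abstract}

\section{Introduction}

The subject of this paper is the transmission of one analog sample by a network of sensors that have a feedback link from the receiver but no common phase reference. The model is due to \"Unsal and Knopp \cite{UK} and describes devices that wake up, report an event over a wide band and go back to sleep. Let $\En$ be the aggregate mean energy in units of the noise level. For a scalar source and highly correlated observations, \cite{UK} gives a cut-set lower bound of order $e^{-2\En}$ on the distortion and a retransmission protocol with distortion of exponential order $e^{-\En}$. The protocol loses efficiency when a given energy is spread over more sensors. The lower bound cannot show such an effect, because its derivation reveals the phases to the receiver. The authors ask for a bound that keeps the phases hidden and decides whether this \emph{combining loss} is unavoidable.

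We study the question with one addition to the model: a sensor can never spend more than its battery $b$. A constraint on the mean allows rare retransmissions of arbitrarily high energy, which a real device cannot supply. The protocol of \cite{UK} does have bounded energy. In the limit of its parameters that gives $e^{-\En}$, it needs an aggregate battery $B=Mb$ of at least $4\En$.

Our main result is the exact exponent of the least distortion $D^*$. Let $K$ be the source dimension and $\rho$ the correlation between the source and an observation. As $B\to\infty$ with $\ln M=o(B)$,
\begin{equation}\label{eq:main}
\ln\frac1{D^*}=\min\Big\{\ln\frac1{1-\rho^2},\ \frac{2\En}{K},\ \theta(r)B\Big\}+o(B),\qquad r=\min\{1,2/K\}.
\end{equation}
Here $\theta$ is Gallager's function per unit energy. If $b\to\infty$, it equals $r/(1+r)$ whatever the number of sensors. If $b\to0$, it equals the corresponding function of a Rayleigh fading channel, with $\theta(1)\approx0.149$. In these two regimes we prove \eqref{eq:main} for all $K$. For fixed $b$ we prove it for $K\ge2$, with $\theta$ given by a regularized formula. For fixed $b$ and $K=1$ our bounds are not shown to match. Like the asymptotic analysis in \cite{UK}, the formula is informative when $1-\rho^2$ is exponentially small.

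Thus the combining loss is unavoidable for battery-limited sensors, and it is governed by the size of the individual battery. It reaches $5.26$ dB for $K\le2$. For a scalar source, fixed $M$ and $B=4\En$, the exponent $\En$ of \cite{UK} can be doubled if the observations are accurate enough, and no smaller ratio $B/\En$ allows this. The scheme that attains \eqref{eq:main} rests on the fact that testing a wrong value of the source costs the sensors nothing. The receiver therefore silences the values that look plausible and exhausts the others.

Regarding earlier work, the bound $e^{-2\En}$ goes back to Goblick \cite{Goblick}. For one coherent transmitter with feedback and a mean constraint, see \cite{GN,KPV}. The non-coherent protocols for one and two sources are in \cite{UK2}. Without feedback, the scalar exponent for one coherent transmitter is one third of the energy \cite{Burnashev}, and converse bounds for two coherent users are given in \cite{UKM}. The closest formula to \eqref{eq:main} that we know is due to Merhav \cite{Merhav}. He bounds estimation exponents of discrete memoryless channels without feedback by a truncated Gallager function, and matches the bound in the limits of small and large moments or high dimension. Feedback under a hard energy limit has been studied for finitely many messages on the coherent channel \cite{SWWZ,XK}. The constant $0.149$ is the classical optimal-diversity exponent of orthogonal signals in Rayleigh fading \cite{Pierce,Kennedy}. A related optimum in the number of simultaneous senders was found for a particular estimation scheme in \cite{ATS}. Here the constant limits all feedback schemes, on a channel whose individual links do not fade.

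Section \ref{sec:model} describes the model. Section \ref{sec:lower} states the lower bounds and Section \ref{sec:scheme} presents the protocol. Section \ref{sec:eval} combines and evaluates them. The derivations are in the Appendix.

\section{Model description}\label{sec:model}

Sensor $j\in\{1,\dots,M\}$ observes
\[
\mathbf V_j=\rho\mathbf U+\sigma\mathbf U'_j\in\mathbb R^K,\qquad \sigma=\sqrt{1-\rho^2},\quad 0\le\rho\le1 .
\]
The coordinates of $\mathbf U$ and of the $\mathbf U_j'$ are independent, and are either all standard normal or all uniform on $(-\sqrt3,\sqrt3)$. We write $\mathbf V=(\mathbf V_j)_j$ and $G=\ln(1/\sigma^2)\in[0,\infty]$. The channel is
\[
Y_t=\sum_{j=1}^M X_{t,j}e^{\ii\phi_{t,j}}+Z_t,\qquad X_{t,j}=f_{t,j}(\mathbf V_j,Y^{t-1}),\qquad t=1,\dots,N .
\]
The $Z_t$ are i.i.d.\ $\mathcal{CN}(0,1)$. The phases are uniform, independent over $t$ and $j$, and unknown to all terminals. Each sensor must satisfy
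\begin{equation}\label{eq:constraints}
\E\sum_t|X_{t,j}|^2\le\frac{\En}{M},\qquad \sum_t|X_{t,j}|^2\le b\quad\text{for all values of }(\mathbf V_j,Y^N).
\end{equation}
The first constraint is that of \cite{UK}, rewritten in terms of aggregate energy. The second is our addition. We put $B=Mb$ and assume $\En\le B$ without loss of generality. The distortion of an estimate $\hat{\mathbf U}(Y^N)$ is $D=K^{-1}\E\|\mathbf U-\hat{\mathbf U}\|^2$, and $D^*$ is its infimum over $N$, the encoders and the estimator.

In asymptotic statements $K$ is fixed, $B\to\infty$ and $\ln M=o(B)$, while $\rho$ and $\En$ vary arbitrarily. We distinguish three regimes:
\[
\text{(L)}\ \ b\to\infty,\qquad\text{(F)}\ \ b\text{ fixed},\qquad\text{(S)}\ \ b\to0 .
\]
Regime (L) includes every fixed $M$. The condition on $\ln M$ is automatic in (L) and (F).

The law of one output depends on the inputs only through their energies $a=(a_1,\dots,a_M)$. Put $|a|=\sum_ja_j$ and $S_a=\sum_j\sqrt{a_j}e^{\ii\phi_j}$, and let $P_a$ be the law of $S_a+Z$. With $\E_0$ denoting expectation under pure noise, define
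\[
L_a=\frac{dP_a}{dP_0},\qquad \Lambda_a(s)=-\ln\E_0L_a^s,\qquad 0\le s\le1 .
\]
If $S_a$ is replaced by a $\mathcal{CN}(0,x)$ variable, $\Lambda_a(s)$ becomes
\[
\lambda(x,s)=\ln\big(1+(1-s)x\big)-(1-s)\ln(1+x).
\]
A \emph{schedule} is a finite list of energy vectors $a^{(t)}$ with $\sum_ta^{(t)}_j\le b$ for each $j$. For $r>0$ let
\[
\Theta_r(M,b)=(1+r)\sup_{\text{schedules}}\ \sum_t\Lambda_{a^{(t)}}\Big(\frac1{1+r}\Big).
\]

\begin{lemma}\label{lem:theta}
In each regime $\Theta_r(M,b)/B$ tends to a limit $\theta(r)$, given respectively by
\[
\theta_{\rm L}(r)=\frac r{1+r},\qquad
\theta_b(r)=\sup_{m\ge1}\frac{\Theta_r(m,b)}{mb},\qquad
\theta_{\rm S}(r)=\sup_{x>0}\frac{1+r}{x}\,\lambda\Big(x,\frac1{1+r}\Big).
\]
Moreover $\theta_b(r)<r/(1+r)$ for every finite $b$.
\end{lemma}

The proof is in Appendix I.

\section{Estimation of $\mathbf U$: lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
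There are $c,B_0>0$, depending only on $K$, such that every scheme obeying \eqref{eq:constraints} has
\begin{align}
D&\ge c\,\max\{e^{-2\En/K},\ M^{-2}e^{-G}\},\label{eq:lb1}\\
D&\ge c\,B^{-2/K}\exp\{-\Theta_{2/K}(M,b)\}\qquad\text{if }B\ge B_0,\label{eq:lb2}\\
D&\ge\tfrac12\exp\{-B/2-\sqrt B\}.\label{eq:lb3}
\end{align}
Suppose further that $\alpha,\beta,b_0>0$ satisfy
\begin{equation}\label{eq:line}
\Lambda_a(s)\le|a|\,\big(s\alpha+(1-s)\beta\big)
\end{equation}
for all $s\in[0,1]$ and all vectors $a$, of any length, with entries at most $b_0$. Then for $b\le b_0$,
\begin{equation}\label{eq:lb4}
D\ge\tfrac12\exp\{-(\alpha+\beta)B-C\sqrt B\},\qquad C=C(\alpha,\beta,b_0).
\end{equation}
\end{theorem}

The derivation is in Appendix II. The first term of \eqref{eq:lb1} is the cut-set bound of \cite{UK}. Bound \eqref{eq:lb2} uses Ar{\i}kan's H\"older argument for guessing \cite{Arikan}. The last two bounds reduce estimation to a binary test, as in \cite{ZZ}, and then tilt the output law, as in \cite{SGB}; for adaptive tests see also \cite{Hayashi}. The unknown phases enter through the fact that every $L_a(y)$ increases with $|y|$. Any two signals therefore have positively correlated likelihood ratios, and feedback cannot create the equivalent of an antipodal pair.

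For small batteries we need the best line in \eqref{eq:line}. It is found in Appendix III.

\begin{lemma}\label{lem:tangent}
There are $\alpha,\beta>0$ with $\alpha+\beta=\theta_{\rm S}(1)$ such that $\lambda(x,s)\le x(s\alpha+(1-s)\beta)$ for all $x>0$ and $s\in[0,1]$.
\end{lemma}

\section{Achievable scheme for a network with finite batteries}\label{sec:scheme}

In this section $r=\min\{1,2/K\}$, $s=1/(1+r)$, $\theta=\theta(r)$ and $T=\min\{G,2\En/K,\theta B\}$. The protocol refines a quantization of the source in stages. As in \cite{YI,UK}, a data phase is followed by a control phase. The control phase here is a family of sequential tests. It must remain reliable when the sensors lie on different sides of a quantization boundary, and shifted partitions are used for that purpose.

Fix $\varepsilon\in(0,1)$ and set
\begin{gather*}
J=\Big\lfloor\frac{T}{2\varepsilon B}\Big\rfloor-1,\qquad n=\Big\lceil\frac{K+4}{\varepsilon^2}\Big\rceil,\qquad \eta=\frac Bn,\\
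q=\lceil e^{\varepsilon B}\rceil,\qquad Q=\big((4n+1)q\big)^K,\qquad f=\Big\lceil\frac{\ln Q}{\eta}\Big\rceil+1 .
\end{gather*}
If $J<1$, then $T<4\varepsilon B$ and we use $\hat{\mathbf U}=0$. Otherwise there are $J\le1/(2\varepsilon)$ stages. Since $K\varepsilon(J+1)B\le\En\le B$ and $f\eta\le\ln Q+2\eta$, for large $B$ we have
\begin{equation}\label{eq:params}
K\varepsilon\le\tfrac12,\qquad(2K+8)J\eta\le\varepsilon B,\qquad J(f+2K)\eta\le\En-\eta .
\end{equation}
In particular $J(f+2K)<n$.

\subsection{Packets}
The batteries are divided into $n$ \emph{packets}, each of energy $\eta-o(B)$ and at most $\eta$. In regime (L) every sensor has a share $b/n$ in every packet. In (F) and (S) the packets are disjoint groups of $\lfloor M/n\rfloor$ sensors with their whole batteries. A sensor uses each share at most once, so the hard constraint always holds.

Apply Lemma \ref{lem:theta} to one packet. It gives a schedule whose likelihood ratio $\mathcal L$ against noise satisfies
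\[
\kappa:=-(1+r)\ln\E_0\mathcal L^s=\theta\eta+o(B).
\]
Also $\kappa\le r\eta$, by Lemma \ref{lem:slot}(b) below. Let $w=\mathcal L^s/\E_0\mathcal L^s$, and let $\E_1$ denote expectation when the schedule is sent. Since $1-rs=s$,
\begin{equation}\label{eq:w}
\E_0w=1,\qquad \E_1w^{-r}=(\E_0\mathcal L^s)^{1+r}=e^{-\kappa}.
\end{equation}

\subsection{Cubes and blocks}
The level-$k$ \emph{cubes} form the grid of side $\Delta_k=2Bq^{-k}$ aligned with $[-B,B)^K$. The distance between two of them is the $\ell_\infty$ distance of their centres divided by $\Delta_k$. For packet $i$, the grid hyperplanes whose index is $i$ modulo $n$ cut space into \emph{$i$-blocks} of $n^K$ cubes. A given cube touches the boundary of its $i$-block for at most $2K$ values of $i$. The \emph{position} of sensor $j$ is $\mathbf V_j/\rho$.

Every stage ends with a set of \emph{survivors} of diameter at most $4n$. Each survivor carries a set of packets, called its \emph{stock}. The only survivor of stage $0$ is $[-B,B)^K$, with all $n$ packets. The \emph{candidates} of stage $k$ are the level-$k$ cubes inside the previous survivors, so there are at most $Q$ of them. A candidate inherits the stock of its parent, less every $i$ for which it touches the boundary of its $i$-block. All of this is known to all terminals through the feedback.

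\subsection{Data phase}
Stage 1 has a data phase. Stage $k>1$ has one if and only if stage $k-1$ had one and its tentative decision survived.

Each candidate is assigned $\lceil\sqrt B\rceil$ channel uses. A sensor positioned in a candidate spreads its unused shares of packets $(k-1)f+1,\dots,kf$ evenly over that candidate's channel uses. These $f$ packets are removed from all stocks. The tentative decision $\hat x$ is the candidate with the largest received energy.

Each candidate $x$ then gets a \emph{score} $W(x)$. It is $Qe^{2\eta}$ for $\hat x$, it is $Q$ for the other candidates within distance $4n$ of $\hat x$, and it is $1$ for the rest. In a stage without a data phase all scores start at $1$.

\subsection{Control phase}
The control phase consists of sweeps $m=0,1,\dots,3n$. Sweep $m$ performs the following step for $i=1,\dots,n$ in turn.
\begin{enumerate}
\item An $i$-block containing candidates is \emph{opened} if all its candidates have score at most $e^{m\eta}$. Each open block gets its own copy of the channel uses of the schedule.
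\item A sensor that is positioned in an open block and has an unused share of packet $i$ sends its part of the schedule there.
\item Every candidate that lies in an open block and has $i$ in stock loses $i$. Its score is multiplied by the value of $w$ at that block's output.
\end{enumerate}
A candidate is \emph{live} if its stock is not empty. If after a sweep the live candidates have diameter at most $4n$, they are the survivors and the stage ends. If this has not happened after sweep $3n$, the stage \emph{aborts} and has no survivors.

The protocol stops after stage $J$, or earlier if there are no survivors. The estimate is the centre of any survivor of the last stage that had one. Idle channel uses pad the protocol to a fixed length. One idle use at the start supplies common randomness through the feedback, with which the sensors are relabelled uniformly at random.

\begin{theorem}\label{thm:ach}
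In each of the regimes (L), (F), (S), for every $K$ and all large $B$, the protocol satisfies \eqref{eq:constraints} and
\[
D\le\exp\{-T+5\varepsilon B+o(B)\}.
\]
Its number of feedback rounds is bounded in terms of $\varepsilon$ and $K$ alone.
\end{theorem}

The proof is in Appendix IV.

\section{The optimal exponent and its numerical evaluation}\label{sec:eval}

\begin{theorem}\label{thm:main}
Let $K$ be fixed, $B\to\infty$ and $\ln M=o(B)$. Formula \eqref{eq:main} holds in regimes (L) and (S) for every $K\ge1$, and in regime (F) for every $K\ge2$. In regime (F) with $K=1$, it holds with ``$\ge$'' in place of equality, and $\limsup B^{-1}\ln(1/D^*)<1/2$.
\end{theorem}

\begin{IEEEproof}
Theorem \ref{thm:ach} gives ``$\ge$'' in all cases, since $\varepsilon$ is arbitrary. For the converse, \eqref{eq:lb1} gives the first two terms of the minimum. If $K\ge2$, the third follows from \eqref{eq:lb2} and Lemma \ref{lem:theta}.

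Let $K=1$. In regime (L) use \eqref{eq:lb3}. In regime (S), take $\alpha,\beta$ from Lemma \ref{lem:tangent}. By Lemma \ref{lem:slot}(d), for every $\delta>0$ the pair $(\alpha+\delta,\beta+\delta)$ satisfies \eqref{eq:line} for some $b_0>0$. Apply \eqref{eq:lb4} and let $\delta\to0$. In regime (F), Lemma \ref{lem:slot}(e) gives \eqref{eq:line} with $b_0=b$ and $\alpha=\beta<1/4$.
\end{IEEEproof}

To attribute these losses to the phases, we compare with \emph{coherent reception}, in which $(\phi_{t,j})_j$ is part of the output at time $t$ and is fed back with it. The following benchmark uses a linear scheme of Schalkwijk--Kailath type \cite{SK}. It serves only as a reference, and Appendix V proves it for completeness.

\begin{proposition}\label{prop:coh}
With coherent reception, $\En=B\to\infty$ and $\ln M=o(B)$, one has $\ln(1/D^*)=\min\{G,2B/(K+2)\}+o(B)$, whatever the size of $b$.
\end{proposition}

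The table lists the exponent per unit battery when the battery is the limiting resource. The combining loss is $\theta_{\rm L}/\theta_{\rm S}$. The last two columns give $2/(K\theta)$. By Theorem \ref{thm:main}, when $G\ge2\En/K$ this is the least fixed ratio $B/\En$ at which the cut-set exponent $2\En/K$ is attained. Decimals are rounded.

\begin{center}
\begin{tabular}{c|ccc|c|cc}
$K$&coherent&(L)&(S)&combining loss&$B/\En$ in (L)&$B/\En$ in (S)\\\hline
1&$2/3$&$1/2$&0.1488&5.26 dB&4&13.44\\
2&$1/2$&$1/2$&0.1488&5.26 dB&2&6.72\\
4&$1/3$&$1/3$&0.1166&4.56 dB&$3/2$&4.29
\end{tabular}
\end{center}

There are two separate losses. The absence of antipodal signals costs $1.25$ dB. It is present even for a single sensor, but only for scalar sources. The combining loss occurs in every dimension. Sensors with small batteries must transmit together to be heard, and their random phases then make the sum fade.

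\section{Conclusion}

With a hard energy limit added to the model of \cite{UK}, we have found the optimal distortion exponent for large and for small batteries, and for fixed batteries when $K\ge2$. In these cases the observation noise, the mean energy and the battery impose three separate limits, and one protocol meets the smallest of them. When the battery is the limiting resource, the combining loss vanishes if the individual batteries grow and is strictly positive if they are fixed or shrink.

The exact exponent for $K=1$ and fixed $b$ remains open. The $o(B)$ term of the protocol has not been optimized, and we make no claim about its performance at moderate energies. Bound \eqref{eq:lb3} holds at all energies.

\section{Appendix}

\subsection{Appendix I- One channel use}

\begin{lemma}\label{lem:slot}
The following hold for nonzero energy vectors of any length.
\begin{itemize}
\item[(a)] $L_a(y)$ is a nondecreasing function of $|y|$, and $e^{-|a|}\le L_a(y)\le e^{|a||y|^2}$. Also $\E|S_a+Z|^4\le2(1+|a|)^2$.
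\item[(b)] $\Lambda_a(s)\le s(1-s)|a|$.
\item[(c)] For $b,\delta>0$ there is $A$ such that $L_a\ge e^{-\delta|a|-A}$ whenever $\max_ja_j\le b$.
\item[(d)] If $\max_ja_j\to0$ and $|a|\to x\in(0,\infty)$, then $\Lambda_a(s)\to\lambda(x,s)$. For each $\delta>0$ there is $b_0>0$ such that $\Lambda_a(s)\le\lambda(|a|,s)+\delta|a|$ for all $s$ whenever $\max_ja_j\le b_0$.
\item[(e)] Over vectors with $\max_ja_j\le b<\infty$, we have $\sup_a\Lambda_a(s)/|a|<s(1-s)$ for $0<s<1$, and $\sup_{a,s}\Lambda_a(s)/|a|<1/4$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We have
\[
L_a(y)=\E\,e^{2\mathrm{Re}(\bar S_ay)-|S_a|^2}=\E\big[e^{-|S_a|^2}I_0(2|S_a||y|)\big].
\]
This gives monotonicity and $L_a\ge\E e^{-|S_a|^2}\ge e^{-|a|}$. Dropping $-|S_a|^2$ gives $L_a(y)\le\prod_jI_0(2\sqrt{a_j}|y|)\le e^{|a||y|^2}$. The fourth moment follows by expansion, since the summands are independent and circularly symmetric. This proves (a).

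Two applications of Jensen's inequality give (b):
\begin{equation}\label{eq:jensen}
\E_0L_a^s\ge\E\,\E_0\,e^{2s\mathrm{Re}(\bar S_aY)-s|S_a|^2}=\E e^{-s(1-s)|S_a|^2}\ge e^{-s(1-s)|a|}.
\end{equation}

If $|a|\to\infty$ with bounded entries, then $S_a/\sqrt{|a|}$ tends in law to $\mathcal{CN}(0,1)$. Hence $\E e^{-|S_a|^2}\ge\frac12(1-e^{-\delta})e^{-\delta|a|}$ for all large $|a|$. Together with (a), this gives (c).

For (d) and (e), take any sequence of pairs $(a,s)$ with bounded entries. Pass to a subsequence on which $s\to s_*$ and $|a|\to x\in[0,\infty]$. If $x=\infty$, then $\Lambda_a(s)/|a|\to0$ by (c). If $x=0$, the same holds, because by (a)
\[
\Lambda_a(s)\le\E_0[L_a-1-\ln L_a]\le\tfrac12\E_0[(1+L_a)\ln^2L_a]=O(|a|^2).
\]
If $0<x<\infty$, then along a further subsequence $S_a$ tends in law to a circularly symmetric $S$. The fourth moments are bounded, so $\E|S|^2=x$. The ratios $L_a$ converge pointwise to the likelihood ratio $L$ of $S+Z$, and by Scheff\'e's lemma also in $L^1(P_0)$. Since $L_a^s\le1+L_a$, we get $\Lambda_a(s)\to-\ln\E_0L^{s_*}$.

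If the entries tend to zero, $S$ is $\mathcal{CN}(0,x)$ by Lindeberg's theorem. As $\lambda\ge0$, the three cases together prove (d). In general $S$ is circularly symmetric and not identically zero. So the first inequality of \eqref{eq:jensen} is strict for $S$ when $0<s_*<1$, while the limit is $0$ when $s_*\in\{0,1\}$. This proves (e).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:theta}]
Let $s=1/(1+r)$. Part (b) gives $\Theta_r\le Br/(1+r)$. For one sensor sending energy $b$ alone, $L(y)\le e^{2\sqrt b|y|-b}$, so
\[
\E_0L^s\le e^{-sb}\int_0^\infty2u\,e^{-u^2+2s\sqrt b\,u}du\le(1+2\sqrt{\pi b})\,e^{-s(1-s)b}.
\]
Giving each sensor its own channel use settles (L).

In (F), $\Theta_r(m,b)$ is superadditive in $m$, so Fekete's lemma gives the limit. The strict inequality follows from (e).

In (S), the upper bound follows from the second part of (d). For the lower bound, form groups of $\lceil x/b\rceil$ sensors and let each group empty its batteries in one channel use. There are $(1+o(1))B/x$ groups, and the first part of (d) applies to each.
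\end{IEEEproof}

\subsection{Appendix II- Derivation of the lower bounds}

Let $\mathbb P_v$ be the law of $Y^N$ given $\mathbf V=v$. Under it, $Y_t$ has conditional law $P_{a^{(t)}}$, where $a^{(t)}$ is a function of $(v,Y^{t-1})$. Along every output path, $(a^{(t)})_t$ is a schedule. We use that the density of $\mathbf U$ is bounded below on $\mathcal C=[-1,1]^K$.

\emph{Bound \eqref{eq:lb1}.} By convexity, the relative entropy of $P_a$ from $P_0$ is at most $\E|S_a|^2=|a|$. Hence
\[
h(\mathbf U)-\tfrac K2\ln(2\pi eD)\le I(\mathbf V;Y^N)\le\En,
\]
which gives the first term. For the second, shift the first coordinate of $\mathbf U$ by $\sigma/M$. The conditional law of $\mathbf V$ changes by at most $1/2$ in total variation. The two conditional squared errors therefore sum to at least $\sigma^2/(4M^2)$. Integrate over $[-1,0]\times[-1,1]^{K-1}$.

\emph{Bound \eqref{eq:lb2}.} Here let $r=2/K$, $s=1/(1+r)$ and $\mathcal L_v=\prod_tL_{a^{(t)}}(Y_t)$. Under pure noise, the products $\prod_{t'\le t}L^s_{a^{(t')}}(Y_{t'})\exp\Lambda_{a^{(t')}}(s)$ form a martingale of mean one. Hence $\E_0\mathcal L_v^s\ge e^{-s\Theta_r}$. By concavity, the same bound holds for $\mathcal L_u=\E[\mathcal L_{\mathbf V}\mid\mathbf U=u]$, the average being taken with the output held fixed.

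Put $\Omega_u=\|u-\hat{\mathbf U}\|^2+e^{-2B}$. Since $s/(1-s)=K/2$, H\"older's inequality gives, for $B\ge1$,
\[
e^{-s\Theta_r}\le\int_{\mathcal C}\E_0\mathcal L_u^s\,du
\le\Big(\int_{\mathcal C}\E_0[\mathcal L_u\Omega_u]\,du\Big)^s\Big(\E_0\int_{\mathcal C}\Omega_u^{-K/2}du\Big)^{1-s}
\le C_K(D+e^{-2B})^sB^{1-s}.
\]
As $\Theta_r\le B$, the term $e^{-2B}$ can be absorbed for large $B$. This gives \eqref{eq:lb2}.

\emph{Reduction to two hypotheses.} Let $(\tilde{\mathbf U},\tilde{\mathbf V})$ be an independent copy of $(\mathbf U,\mathbf V)$. Then
\[
2KD\ge\E\Big[\tfrac12\|\mathbf U-\tilde{\mathbf U}\|^2\int\min(d\mathbb P_{\mathbf V},d\mathbb P_{\tilde{\mathbf V}})\Big]\ge K\inf_{v,v'}\int\min(d\mathbb P_v,d\mathbb P_{v'}).
\]
For any law $\Qm$ equivalent to both, Jensen's inequality gives
\begin{equation}\label{eq:overlap}
\int\min(d\mathbb P_v,d\mathbb P_{v'})\ge\exp\Big\{-\E_{\Qm}\max\Big(\ln\frac{d\Qm}{d\mathbb P_v},\ln\frac{d\Qm}{d\mathbb P_{v'}}\Big)\Big\}.
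\end{equation}
Fix $v,v'$. At a given time and output history, let $a,a'$ be the energy vectors they prescribe.

\emph{Bound \eqref{eq:lb3}.} At time $t$ draw, independently, $R_t$ distributed as $|S_a|$, $R'_t$ distributed as $|S_{a'}|$, and a uniform angle $\Psi_t$. Generate $Y_t$ as $R_te^{\ii\Psi_t}+Z_t$ under $v$ and as $R'_te^{\ii\Psi_t}+Z_t$ under $v'$. This gives $Y^N$ the correct laws. Adding $(R_t,R'_t,\Psi_t)$ to the output can only reduce the overlap, so we may apply \eqref{eq:overlap} to the enlarged output.

Let $\Qm$ use the amplitude $(R_t+R_t')/2$. Under $\Qm$, the two logarithms equal $\Gamma\mp\xi$, where
\[
\Gamma=\tfrac14\sum_t(R_t-R_t')^2,\qquad \xi=\sum_t(R_t-R'_t)\,\mathrm{Re}(Z_te^{-\ii\Psi_t}).
\]
Amplitudes are nonnegative, so the conditional mean of $(R_t-R'_t)^2$ is at most $|a|+|a'|$. These quantities sum to at most $2B$ on every path. Thus $\E_\Qm\Gamma\le B/2$ and $\E_\Qm\xi^2\le B$, which proves \eqref{eq:lb3}.

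\emph{Bound \eqref{eq:lb4}.} Put $x=|a|+|a'|$, $\gamma=\alpha|a|+\beta|a'|$ and $\gamma'=\beta|a|+\alpha|a'|$. We construct a law $\Qm_1$ for one output such that
\begin{equation}\label{eq:oneslot}
\ln\frac{d\Qm_1}{dP_a}\le\gamma+\xi,\qquad\ln\frac{d\Qm_1}{dP_{a'}}\le\gamma'+\xi',
\end{equation}
where $\xi,\xi'$ have mean zero and variance at most $C'x$ under $\Qm_1$, with $C'=C'(\alpha,\beta,b_0)$.

This suffices. Use these laws as the conditional laws of $\Qm$. On every path, $\sum_t\gamma$ and $\sum_t\gamma'$ are at most $(\alpha+\beta)B$. The sums of $\xi$ and of $\xi'$ are martingales of variance at most $2C'B$. Then \eqref{eq:overlap} gives \eqref{eq:lb4}.

Take $\delta=\min(\alpha,\beta)/2$ and $A$ from Lemma \ref{lem:slot}(c) with $b_0$. If $x\ge A/\delta$, choose $\Qm_1=P_0$. Both logarithms are then at most $\delta x+A\le2\delta x\le\min(\gamma,\gamma')$, so we may take $\xi=\xi'=0$.

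If $x<A/\delta$, let $\mu(s)=-\ln\E_0[L_a^sL_{a'}^{1-s}]$. Both factors are nondecreasing in $|Y|$. Chebyshev's association inequality and \eqref{eq:line} give
\[
\mu(s)\le\Lambda_a(s)+\Lambda_{a'}(1-s)\le s\gamma+(1-s)\gamma' .
\]
Let $s$ be the smallest maximizer of $\mu(s)-s\gamma-(1-s)\gamma'$ on $[0,1]$, and put $d\Qm_1=e^{\mu(s)}L_a^sL_{a'}^{1-s}dP_0$. With $\ell=\ln(L_{a'}/L_a)$, the logarithms in \eqref{eq:oneslot} are $\mu+(1-s)\ell$ and $\mu-s\ell$, and $\E_{\Qm_1}\ell=\mu'(s)$. Optimality of $s$, including at the endpoints, gives
\[
(1-s)\mu'(s)\le(1-s)(\gamma-\gamma'),\qquad s\mu'(s)\ge s(\gamma-\gamma').
\]
So the two logarithms have means at most $\gamma$ and $\gamma'$. Finally, Lemma \ref{lem:slot}(a),(b) gives $|\ell|\le x(1+|Y|^2)$ and $\Qm_1\le e^x(P_a+P_{a'})$. Since $x$ is bounded, $\E_{\Qm_1}\ell^2\le C'x$. This proves \eqref{eq:oneslot} and completes the proof of Theorem \ref{thm:lower}.

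\subsection{Appendix III- The tangent line for small batteries}

Let $\psi(z)=z-1-\ln z$. Direct minimization shows that
\[
\lambda(x,s)=\min_{z>0}\Big[s\,\psi\Big(\frac z{1+x}\Big)+(1-s)\psi(z)\Big].
\]
For $y>0$ define $u_\pm(y)>0$ by $\psi(e^{\pm u_\pm(y)})=y$. The inequality of Lemma \ref{lem:tangent} follows once
\[
F(x):=u_+(\beta x)+u_-(\alpha x)-\ln(1+x)\ge0\qquad\text{for all }x>0 .
\]
Indeed, the choice $\ln z=\min\{u_+(\beta x),\ln(1+x)\}$ then has $\psi(z)\le\beta x$ and $\psi(z/(1+x))\le\alpha x$.

Let $g(x)=2\lambda(x,\frac12)=\ln\frac{(2+x)^2}{4(1+x)}$, so that $g'(x)=\frac{x}{(1+x)(2+x)}$. The function $xg'-g$ is positive at $3$ and negative at $3.1$. Let $x_0$ be a root between these points, and put
\[
z_0=\frac2{2+x_0},\qquad\alpha=\frac{\psi(z_0)}{x_0},\qquad\beta=\frac{\psi(2-z_0)}{x_0}.
\]
Both numerators increase with $x_0$, and evaluation at the endpoints gives $0.1<\alpha<0.11$ and $0.04<\beta<0.045$. Also $\alpha+\beta=g(x_0)/x_0=g'(x_0)$. With $z=e^{\pm u_\pm}$ we have $u_\pm'=1/|z-1|$ and $u_\pm''=-z/|z-1|^3$. Hence
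\[
F(x_0)=0,\qquad F'(x_0)=\frac{\alpha+\beta}{1-z_0}-\frac1{1+x_0}=0 .
\]

\emph{The range $0.8\le x\le9$.} We use the inequality $2\psi(z)\le(z-1)^2z^{-2/3}$. To check it, regard the right side minus the left as a function of $\ln z$. It vanishes with its derivative at $z=1$. With $p=z^{1/3}$, its second derivative is $(16p^6-18p^5-2p^3+4)/(9p^2)$. This is nonnegative, because $18p^5\le15p^6+3$ and $2p^3\le p^6+1$.

The inequality gives $y^2|u_\pm''(y)|\le\sqrt{2y}/4$. Since $\sqrt{2\alpha}+\sqrt{2\beta}<0.8$,
\[
x^{3/2}F''(x)\ge\frac{x^{3/2}}{(1+x)^2}-0.2 .
\]
The fraction is unimodal and exceeds $0.22$ at both ends of the range. So $F$ is convex there, and $F\ge F(x_0)=0$.

\emph{The range $x\ge9$.} Here $F'(x)\ge\alpha-1/(1+x)>0$, since $u_-'\ge1$.

\emph{The range $x\le0.8$.} We have $u_-(y)\ge\sqrt{2y}$ and $u_+(y)\ge\ln(1+\sqrt{2y})$. The first two terms of $F$ therefore sum to at least $(0.24+0.44)\sqrt x$. On the other hand, $\ln(1+x)\le x/\sqrt{1+x}\le\frac23\sqrt x$.

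Thus $F\ge0$. Taking $s=1/2$ gives $g(x)/x\le\alpha+\beta$, with equality at $x_0$. Hence $\alpha+\beta=\theta_{\rm S}(1)$, and Lemma \ref{lem:tangent} is proved.

\subsection{Appendix IV- Distortion and mean energy of the protocol}

Constants in this part depend only on $\varepsilon$ and $K$. There are at most $1+J(1+n(3n+1))$ feedback rounds.

Let $\mathcal G$ be the event that all coordinates of $\mathbf U$ and of the $\mathbf U_j'$ are less than $B$ in modulus. Then $\Pr(\mathcal G^c)\le2K(M+1)e^{-B^2/2}$. Since $\hat{\mathbf U}\in[-B,B]^K$, the Cauchy--Schwarz inequality shows that $\mathcal G^c$ contributes $e^{-\Omega(B^2)}$ to $D$. We have $\sigma\le e^{-T/2}\le e^{-(J+1)\varepsilon B}$. So on $\mathcal G$ all positions are within $\ell_\infty$ distance $B\sigma/\rho=o(\Delta_J)$ of $\mathbf U$.

Condition on the relabelling and on a value of $(\mathbf U,\mathbf V)$ in $\mathcal G$. At each stage let $x^*$ be the cube containing $\mathbf U$. All positions lie in cubes at distance at most $1$ from $x^*$. Call a candidate \emph{far} if its distance from $x^*$ exceeds $n$. We use two facts.

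\begin{itemize}
\item[(i)] A block containing a far candidate contains neither $x^*$ nor any position, because blocks have diameter $n-1$. Its output is pure noise.
\item[(ii)] While $i$ is in the stock of $x^*$, all positions lie in the $i$-block of $x^*$ and all shares of packet $i$ are unused.
\end{itemize}

The first claim in (ii) holds because $x^*$ does not touch the boundary of that block. For the second, suppose a share of $i$ is used while $i$ is in the stock of the current true cube. In a data phase, $i$ is then removed from all stocks. In a control phase, the first claim shows that the block of the true cube was opened, which also removes $i$. Later true cubes inherit the removal. Consequently, whenever the score of $x^*$ is updated, the full schedule is sent in its block.

\begin{lemma}\label{lem:tail}
Condition also on the history before a control phase in which $x^*$ is a candidate. Let $H=1+\sum_{x\text{ far}}W(x)$, and let $H_0,W_0$ be the initial values of $H$ and $W(x^*)$. Let $\nu$ count the packets that $x^*$ has lost so far in this phase. For every integer $t\ge0$,
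\begin{equation}\label{eq:tail}
\Pr(\text{a block containing $x^*$ is opened while }\nu=t)\le(3n+1)\Big(\frac{e^\eta H_0}{W_0}\Big)^re^{-\kappa t}.
\end{equation}
For large $B$, the stage aborts with probability at most $e^{-B}$.
\end{lemma}

\begin{IEEEproof}
By (i) and \eqref{eq:w}, $H$ is a martingale over the steps of the phase.

Suppose the live candidates have diameter greater than $4n$ after sweep $m$. One of them is at distance more than $2n$ from $x^*$, and it still holds some packet $i$. Its $i$-block was therefore not opened in sweep $m$. That block contained a candidate with score above $e^{m\eta}$, and every candidate in it is far. So $H$ exceeded $e^{m\eta}$ during sweep $m$.

For large $B$ we have $H_0\le2Qe^{2\eta}$. Taking $m=3n$, the maximal inequality bounds the probability of an abort by $2Qe^{2\eta-3B}$. This is at most $e^{-B}$ by \eqref{eq:params}.

Now let $H^{(m)}$ be $H$ stopped when it first exceeds $e^{(m-1)\eta}$. If sweep $m$ takes place, this stopping has already occurred. For $m=0$ that is because $H_0\ge1$. Consider
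\[
\Xi_m=\Big(\frac{H^{(m)}}{W(x^*)}\Big)^re^{\kappa\nu}.
\]
In any step, the blocks that affect $H$ differ from the block of $x^*$, so their outputs are conditionally independent of its output. The factor $(H^{(m)})^r$ is a supermartingale because $r\le1$. The factor $W(x^*)^{-r}e^{\kappa\nu}$ is a martingale by (ii) and \eqref{eq:w}. Hence $\Xi_m$ is a nonnegative supermartingale starting at $(H_0/W_0)^r$.

If a block containing $x^*$ is opened in sweep $m$ while $\nu=t$, then at that moment $W(x^*)\le e^{m\eta}\le e^\eta H^{(m)}$. Thus $\Xi_m\ge e^{\kappa t-r\eta}$. The maximal inequality and a union bound over $m$ give \eqref{eq:tail}.
\end{IEEEproof}

\emph{Distortion.} Let $\nu_k\le n$ be the final value of $\nu$ in stage $k$. The event $\nu_k>t$ implies the event in \eqref{eq:tail}. Using $\kappa\le\eta$ and $H_0\le2Qe^{2\eta}$, under the conditioning of Lemma \ref{lem:tail} we get
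\[
\E e^{\kappa\nu_k}\le1+\sum_{t<n}e^{\kappa(t+1)}\Pr(\nu_k>t)\le Ce^{4\eta}\max\{1,Q/W_0\}^r .
\]
Call a stage with a data phase a \emph{hit} if $W_0\ge Q$, and a \emph{miss} otherwise. Put $\chi_k=\nu_k+f\mathbf 1\{\text{hit}\}$, with $\chi_k=0$ if $x^*$ is not a candidate in stage $k$. Since $\kappa f\le r\ln Q+2\eta$, in all cases
\begin{equation}\label{eq:mgf}
\E[e^{\kappa\chi_k}\mid\text{earlier stages}]\le CQ^re^{6\eta}.
\end{equation}

Let $\tau$ be the first stage in which $x^*$ does not survive, with $\tau=J+1$ if there is none. In a miss before stage $\tau$, the survivor $x^*$ is at distance more than $4n$ from $\hat x$. Then $\hat x$ does not survive, and there are no further data phases. So there is at most one miss up to and including stage $\tau$.

If $\tau=k\le J$, then either stage $k$ aborts or the stock of $x^*$ is empty. The latter requires $\sum_{l\le k}\chi_l\ge n-2Kk-f$. Markov's inequality and \eqref{eq:mgf} give
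\begin{align*}
\Pr(\tau=k)&\le e^{-B}+C'e^{-\kappa n}Q^{r(k+1)}e^{((2K+6)k+2)\eta}\\
&\le\exp\{-\theta B+2(k+1)\varepsilon B+\varepsilon B+o(B)\}.
\end{align*}
The second line uses \eqref{eq:params} and $r\ln Q\le2\varepsilon B+O(1)$, which holds because $r\le2/K$.

On $\{\tau=k\}$, both $\mathbf U$ and $\hat{\mathbf U}$ lie in survivors of stage $k-1$. The squared error per coordinate is then at most
\[
(4n+1)^2\Delta_{k-1}^2\le\exp\{-2(k-1)\varepsilon B+o(B)\}.
\]
Each $k\le J$ therefore contributes at most $e^{-\theta B+5\varepsilon B+o(B)}$ to $D$. The case $\tau=J+1$ contributes at most $e^{-2J\varepsilon B+o(B)}\le e^{-T+4\varepsilon B+o(B)}$. This proves the distortion bound.

\emph{Mean energy.} The coordinates of $\mathbf U$ have bounded unimodal densities, and on $\mathcal G$ the positions are within $o(\Delta_J)$ of $\mathbf U$. So with probability $1-o(1)$, $\mathcal G$ holds and all positions lie in the level-$J$ cube of $\mathbf U$. Condition on such a value of $(\mathbf U,\mathbf V)$.

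Call a stage \emph{clean} if it has a data phase, $\hat x=x^*$, no block containing $x^*$ is opened, and there is no abort. In a clean stage only the $f$ data packets are spent, and $x^*$ loses at most $f+2K$ packets. Suppose all stages before $k$ are clean. Since $J(f+2K)<n$, the true cube has survived each of them. So stage $k$ has a data phase, and its data packets are unused.

Write $d=\lceil\sqrt B\rceil$. The energy received for $x^*$ has mean at least $\ln Q+\eta-o(B)$. By Lemma \ref{lem:slot}(a), its variance is at most $2d(1+B/d)^2=o(B^2)$. It thus exceeds $y=\ln Q+\eta/2$ with probability $1-o(1)$. The energy of any other candidate is a sum of $d$ independent unit exponentials. It exceeds $y$ with probability at most $e^{-y}(ey/d)^d=Q^{-1}e^{-\eta/2+o(B)}$. Hence $\hat x=x^*$ with probability $1-o(1)$.

In that case $W_0=Qe^{2\eta}$ and $H_0=O(Q)$. By \eqref{eq:tail} with $t=0$, a block containing $x^*$ is opened with probability $O(e^{-r\eta})$. So stage $k$ is clean with probability $1-o(1)$.

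Since $J$ is bounded, all stages are clean with probability $1-o(1)$. The total energy is then at most $Jf\eta\le\En-\eta$, and it is always at most $B$. Its mean is at most $\En-\eta+o(B)\le\En$. The random relabelling divides this mean equally among the sensors. This proves Theorem \ref{thm:ach}.

\subsection{Appendix V- Coherent reception}

Let $r=2/K$. The second term of \eqref{eq:lb1} does not depend on the channel. The proof of \eqref{eq:lb2} applies with noise and independent uniform phases as the reference law. In it $\Lambda_a(s)$ is replaced by $-\ln\E e^{-s(1-s)|S_a|^2}\le s(1-s)|a|$, and so $\Theta_r$ is replaced by $Br/(1+r)=2B/(K+2)$. This proves the converse part of Proposition \ref{prop:coh}.

For the direct part, let $T=\min\{G,2B/(K+2)\}$ and fix $\varepsilon>0$ and $g>1$. We may assume $T>3\varepsilon B$. Put
\[
\zeta=g^{-1-2r},\qquad\gamma_t=g^t/B,\qquad t_1=\Big\lfloor\frac{T/2-\varepsilon B}{\ln g}\Big\rfloor,\qquad\hat{\mathbf U}_0=0 .
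\]
At step $t=0,\dots,t_1-1$, sensor $j$ sends $\gamma_t(\mathbf V_j/\rho-\hat{\mathbf U}_t)/\sqrt M$ in $K$ channel uses of its own. It stays silent if its battery cannot pay for this. The receiver removes the phases, adds the real parts over the sensors and divides by $\sqrt M$ to obtain $\mathbf y_t$. It sets $\hat{\mathbf U}_{t+1}=\hat{\mathbf U}_t+(1-\zeta/g)\mathbf y_t/\gamma_t$. The final estimate is $\hat{\mathbf U}_{t_1}$ projected onto $[-B,B]^K$.

Condition on a value of $(\mathbf U,\mathbf V)$ in the event $\mathcal G$ of Appendix IV. Let $\bar{\mathbf V}$ be the average position and $\mathbf x_t=\gamma_t(\bar{\mathbf V}-\hat{\mathbf U}_t)$. While all sensors transmit, $\mathbf y_t=\mathbf x_t+\mathbf z_t$ with $\mathbf z_t\sim\mathcal N(0,I/2)$, and
\[
\mathbf x_{t+1}=\zeta\mathbf x_t-(g-\zeta)\mathbf z_t,\qquad\|\mathbf x_0\|=O(1).
\]
Let $\tau$ be the first $t$ with $\sum_{l\le t}\|\mathbf x_l\|^2>B-1$, capped at $t_1$. Each sensor's signal, multiplied by $\sqrt M$, differs from $\mathbf x_t$ by $O(e^{-\varepsilon B})$. So for large $B$ no sensor is silent before step $\tau$.

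Put $p=(1-g^{-2r})/(g-\zeta)^2$ and $\vartheta=p(1-\zeta^2g^{2r})\le p$. A Gaussian integral gives $\E[e^{p\|\mathbf x_{t+1}\|^2}\mid\mathbf x_t]=g^2e^{(p-\vartheta)\|\mathbf x_t\|^2}$ for $t<\tau$. Therefore
\[
g^{-2t}\exp\Big\{\vartheta\sum_{l<t}\|\mathbf x_l\|^2+p\|\mathbf x_t\|^2\Big\},
\]
stopped at $\tau$, is a martingale. It follows that $\E[g^{-2\tau};\tau<t_1]=O(e^{-\vartheta B})$.

The signal part of every $\mathbf y_t$ has norm at most $\sqrt B$. Outside an event of probability $e^{-\Omega(B^2)}$, every $\|\mathbf z_t\|$ is at most $B$, and then
\[
\|\bar{\mathbf V}-\hat{\mathbf U}_{t_1}\|\le\gamma_\tau^{-1}\Big(\|\mathbf x_\tau\|+\sum_{\tau\le t<t_1}\|\mathbf y_t\|\Big)\le B^{O(1)}g^{-\tau}.
\]
Hence $D\le B^{O(1)}(\sigma^2+e^{-T+2\varepsilon B}+e^{-\vartheta B})$. As $g\downarrow1$, $\vartheta\to r/(1+r)$. Letting $\varepsilon\to0$ completes the proof.

\end{document}
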